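# Robust Hybrid Feedback under Parametric Uncertainty: A Sharp Trade-off between Jumps and Disturbance Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid controller whose state evolves between jumps can adapt continuously, so it is not evident that unknown parameters should cost any jumps. We determine this cost, in the worst case, for nonlinear plants that depend affinely on $\ell$ bounded unknown constants through a bounded regressor. The objective is to drive every state into a given open set and keep it there, using a controller with locally Lipschitz flows. Suppose that, for each known parameter and initial state, some jump-free feedback meets the objective under disturbances of relative size $\varepsilon\le1$. Then, for every $J>\ell$, one well-posed hybrid controller meets it for all parameters and initial conditions, with at most $J$ jumps, under disturbances of size $(\varepsilon/(10\ell))^{J/(J-\ell)}$. No matching or excitation condition is needed. Conversely, for each small $\varepsilon$ there is a planar plant of this kind on which $\ell$ jumps do not suffice, and no controller with $J>\ell$ jumps, of any dimension, tolerates disturbances of size $(C_\ell\varepsilon)^{J/(J-\ell)}$. The constant $C_\ell$ depends only on $\ell$.

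## I. Introduction

### A. Background and Motivation

This paper concerns plants
$$\dot x=f(x,u)+W(x,u)\theta+\Pi(x)d \tag{1}$$
on a manifold $\mathcal X\subset\mathbb R^n$. Here $u$ is the input, $\theta$ is an unknown constant in the closed unit ball $\Omega\subset\mathbb R^\ell$, $d$ is a disturbance, and $\Pi(x)$ is the orthogonal projection onto the tangent space. We normalize $\|W\|\le1$, so that disturbances are measured relative to the largest possible effect of the parameter. The task is to bring every state into an open set $\mathcal N$ and keep it there, using a hybrid controller
$$\begin{aligned}
\dot x_c&=F_c(x,x_c),\quad u=\kappa(x,x_c), &(x,x_c)&\in C,\\
x_c^+&\in G_c(x,x_c), &(x,x_c)&\in D,
\end{aligned}\tag{2}$$
that does not depend on $\theta$.

Jumps are needed because some choices cannot be made continuously. Think of a boat carried toward a row of piers. If a continuous controller sends it into different channels from two initial positions, then from some intermediate position the boat never clears the piers. One jump at the start resolves this: the controller selects a route and then follows it.

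Now add an unknown cross-current, felt only on the approach to the piers and too strong to cancel. The reachable channels depend on information that is unavailable at the start, so another jump is needed. With several rows of piers this recurs until the parameter is known well enough, and disturbances limit how much is learned at each row.

Casau, Sanfelice and Silvestre [1] extended synergistic hybrid feedback to controller variables that flow between jumps and to parameters known only to lie in a compact set. Their adaptive design cancels matched uncertainty using a continuously updated estimate. This raises two questions for general plants. How many jumps remain unavoidable when arbitrary continuous adaptation is allowed? How much robustness is lost by limiting the number of jumps?

### B. Literature Review

Topological obstructions to continuous stabilization [2] motivated synergistic feedback [3]. When the model is known, hybrid feedback robustly stabilizes general asymptotically controllable systems [4]. The connectedness argument in the boat example is classical: see [5] for obstacle avoidance and [6] for arbiters.

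Switching adaptive control often searches a finite family of candidates, with switching bounds that grow with the size of that family [7], [8]. Shakouri, Heidema and van Waarde [9] recently used such a search to stabilize families of discrete-time linear plants with two controller states. Discarding whole sets of parameters at each observed failure goes back to the method of recursive aim inequalities [10] and to localization-based switching [11]. Ho, Le, Doyle and Yue [12] combine robust nominal controllers with the selection of consistent models to obtain finite mistake bounds in discrete time.

The closest continuous-time work is the regulation-triggered identification of Karafyllis and Krstic [13] and its extension to non-observable parameters [14]. There, exact data confine the parameter to affine subspaces of decreasing dimension. That dimension count is the noise-free ancestor of our upper bound. Our robust version of it is a volume argument related to [11] and to the eluder dimension of linear classes [15].

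Lower bounds on policy switches are known for linear bandits [16], but they count every change of policy. We know of no earlier lower bound, growing with the number of parameters, on the jumps of a controller that may adapt continuously at no cost.

### C. Contributions

A plant has *nominal margin* $\varepsilon$ if, roughly, a jump-free feedback chosen with knowledge of $\theta$ and of the initial state can meet the objective under $|d|\le\varepsilon$ (Definition 2). We prove the following.

1. Every plant (1) with nominal margin $\varepsilon\le1$ admits, for each $J>\ell$, a controller that jumps at most $J$ times and tolerates $|d|\le(\varepsilon/(10\ell))^{J/(J-\ell)}$. This holds even when the initial memory of the controller contains false data (Theorem 1).
2. On a compact manifold with a convex input set, $\ell+1$ jumps suffice for global asymptotic stabilization, provided that one local feedback stabilizes the target uniformly in $\theta$ and each plant can be steered into its basin (Corollary 1).
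3. For each small $\varepsilon$, a single control-affine plant in the plane shows that the threshold $\ell+1$ and every exponent $J/(J-\ell)$ are optimal among controllers with locally Lipschitz flows (Theorem 2).

For fixed $\ell$ and small $\varepsilon$, the best margin that can be guaranteed over this class of plants is therefore as follows.

| Jumps allowed | Order of the margin |
|---|---|
| at most $\ell$ | no controller need exist |
| $\ell+1$ | $\varepsilon^{\ell+1}$ |
| $2\ell$ | $\varepsilon^2$ |
| any $J>\ell$ | $\varepsilon^{J/(J-\ell)}$ |

Sections II and III fix the notation and the problem. Section IV constructs the controller, Section V proves its optimality, and Section VI concludes.

## II. Notation & Preliminaries

The Euclidean, maximum and induced matrix norms are $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$. The closed unit ball is $\mathbb B$, and $\operatorname{sat}(a)=\min\{1,\max\{0,a\}\}$. Hybrid solutions, maximality, completeness, outer semicontinuity and the hybrid basic conditions are as in [17]. Disturbances are measurable functions of ordinary time.

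We use three standard facts.

- **(P1)** A locally Lipschitz map on a closed subset of a Euclidean space extends to a locally Lipschitz map on the whole space. Solutions of the corresponding differential equations, with a fixed bounded measurable input, are unique and depend continuously on initial conditions and parameters. Their time-$t$ maps are open.
- **(P2)** A smooth submanifold $\mathcal X\subset\mathbb R^n$ that is a closed set has an open neighborhood $\mathcal T$ on which the nearest-point projection $\pi:\mathcal T\to\mathcal X$ is smooth. Its derivative at $x\in\mathcal X$ is $\Pi(x)$.
- **(P3)** (John [18].) For each $\ell$-dimensional subspace $E\subset\mathbb R^J$ there is a linear bijection $A:\mathbb R^\ell\to E$ with $|A\theta|_\infty\le|\theta|\le\sqrt\ell\,|A\theta|_\infty$ for all $\theta$.

## III. Problem Setup

Throughout, $\ell\ge1$ and the plant satisfies the following.

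**Assumption 1.**

- **(S1)** $\mathcal X$ is a smooth submanifold of $\mathbb R^n$ without boundary and is a closed set. The input set $\mathcal U\subset\mathbb R^m$ is closed and nonempty, and $\mathcal N\subset\mathcal X$ is relatively open.
- **(S2)** $f$ and $W$ are locally Lipschitz on $\mathcal X\times\mathcal U$, the vector $f$ and the columns of $W$ are tangent to $\mathcal X$, and $\|W\|\le1$.

General bounds $|\theta|\le\theta_0$ and $\|W\|\le w_0$ reduce to this case by rescaling $\theta$ and time. All disturbance bounds are then multiplied by $\theta_0w_0$.

A *controller* is a system (2) with the following properties.

- **(C1)** Its state space $\mathcal X_c$ is a nonempty closed subset of a Euclidean space. The sets $C$ and $D$ are closed and $C\cup D=\mathcal X\times\mathcal X_c$.
- **(C2)** $F_c$ and $\kappa:C\to\mathcal U$ are single-valued and locally Lipschitz on $C$.
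- **(C3)** $G_c:D\rightrightarrows\mathcal X_c$ is outer semicontinuous and locally bounded, with nonempty values.

For $d=0$, the closed loop then satisfies the hybrid basic conditions. The number of modes, the dimension and the gains of the controller are unrestricted.

**Definition 1.** A controller *achieves* $(J,\eta)$ if, for every $\theta\in\Omega$ and every disturbance with $|d|\le\eta$, each maximal solution from $\mathcal X\times\mathcal X_c$ is complete and bounded, jumps at most $J$ times, and has $x\in\mathcal N$ for all sufficiently large $t$.

The benchmark is what can be done when $\theta$ is known.

**Definition 2.** A *plan* for $(x_0,\theta)$ with margin $\varepsilon$ is a locally Lipschitz dynamic feedback
$$u=k(x,\xi)\in\mathcal U,\qquad \dot\xi=g(x,\xi),\qquad \xi\in\mathbb R^p,\tag{3}$$
together with a point $\xi_0$, an open neighborhood $O$ of $(x_0,\xi_0)$, a time $T$ and a compact set $K\subset\mathcal N$. The solutions of (1), (3) from $O$ with $|d|\le\varepsilon$ are required to be uniformly bounded and to satisfy $x(t)\in K$ for $t\ge T$.

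The plant has *nominal margin* $\varepsilon>0$ if, for some $p$, every $(x_0,\theta)\in\mathcal X\times\Omega$ has such a plan.

**Remark 1.** Plans need not depend continuously on $x_0$ or $\theta$, so Definition 2 allows topological obstructions. Corollary 1 derives it from qualitative assumptions.

## IV. Hybrid Feedback with a Prescribed Number of Jumps

Until Section IV-D, the plant has nominal margin $\varepsilon\in(0,1]$ and an integer $J>\ell$ is fixed. Set
$$\eta=\Big(\frac{\varepsilon}{10\ell}\Big)^{\frac J{J-\ell}},\qquad \bar\eta=\Big(\frac{\varepsilon}{9\ell}\Big)^{\frac J{J-\ell}}.\tag{4}$$
Thus $\eta<\bar\eta\le\varepsilon/9$.

### A. Controller Design

The controller runs a plan for its current estimate and monitors a prediction residual. When the residual becomes large, it records one approximate linear equation for $\theta$ and selects a new plan. We first extract a library of plans.

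**Lemma 1.** There is a set $Q\subset\mathbb N$ and, for each $q\in Q$, a parameter $\theta_q\in\Omega$, a feedback $(k_q,g_q)$, a point $\xi_q$, a time $T_q$, compact sets $X_q\subset\mathcal X$ and $K_q\subset\mathcal N$, and a bounded open set $R_q\subset\mathcal X\times\mathbb R^p$ such that:

- **(L1)** The family $\{X_q\}$ is locally finite. For each $(x,\vartheta)\in\mathcal X\times\Omega$, some $q$ satisfies $x\in X_q$ and $|\vartheta-\theta_q|\le\varepsilon/8$.
- **(L2)** $X_q\times\{\xi_q\}\subset R_q$.
- **(L3)** Under the feedback $(k_q,g_q)$, with $\theta=\theta_q$ and $|d|\le\varepsilon$, the set $R_q$ is forward invariant. Every solution from its closure $\overline{R_q}$ has $x(t)\in K_q$ for $t\ge T_q$.

*Proof.* Given a plan, let $R$ be the set reachable from $O$ under $|d|\le\varepsilon$. It is bounded and forward invariant, and it is open by (P1). Solutions from $R$ have $x(t)\in K$ for $t\ge T$. By continuous dependence, solutions from $\overline R$ stay in $\overline R$ and have the same property.

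Choose a finite $\varepsilon/8$-dense subset of $\Omega$. For each of its points, the open sets $\{x:(x,\xi_0)\in O\}$ of the corresponding plans cover $\mathcal X$. Take a countable, locally finite refinement of this cover by compact sets. Index all the resulting sets, together with their plans, by $q$. ∎

The controller state is
$$x_c=(q,\hat\theta,z,\xi,w,Z)\in Q\times\Omega\times\mathbb R^n\times\mathbb R^p\times\mathbb R^{n\times\ell}\times(\mathbb R^\ell\times\mathbb R)^{J-1}.$$
The last component is a list of *records* $Z=((a^1,b^1),\dots,(a^{J-1},b^{J-1}))$, newest first. With gains $\lambda_q>0$ chosen below, write
$$r=\lambda_q(x-z),\qquad \zeta=\pi(z).$$

During flows, $q$, $\hat\theta$ and $Z$ are constant, and
$$\begin{aligned}
u&=k_q(\zeta,\xi), &\dot\xi&=g_q(\zeta,\xi),\\
\dot z&=f(x,u)+W(x,u)\hat\theta+r,\qquad &\dot w&=\lambda_q\big(W(x,u)-w\big).
\end{aligned}\tag{5}$$
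Define
$$\begin{aligned}
C&=\{\,|\hat\theta-\theta_q|\le\varepsilon/4,\ |r|\le\varepsilon/2,\ z\in\mathcal T,\ (\zeta,\xi)\in\overline{R_q}\,\},\\
C^\circ&=\{\,|\hat\theta-\theta_q|<\varepsilon/4,\ |r|<\varepsilon/2,\ z\in\mathcal T,\ (\zeta,\xi)\in R_q\,\},
\end{aligned}$$
and let $D$ be the complement of the open set $C^\circ$ in $\mathcal X\times\mathcal X_c$.

To choose the gains, let $Y_q$ be the compact projection of $\overline{R_q}$ onto $\mathcal X$. On $C$ we have $\zeta\in Y_q$ and
$$|z-\zeta|\le|z-x|\le\varepsilon/(2\lambda_q).\tag{6}$$
Along flows,
$$\dot\zeta=f(\zeta,u)+W(\zeta,u)\theta_q+d',\tag{7}$$
where
$$d'=\mathrm D\pi(z)\big(f(x,u)+W(x,u)\hat\theta+r\big)-f(\zeta,u)-W(\zeta,u)\theta_q$$
is tangent to $\mathcal X$ at $\zeta$.

By (6), (P2) and compactness, the difference between $d'$ and $W(\zeta,u)(\hat\theta-\theta_q)+\Pi(\zeta)r$ tends to zero as $\lambda_q\to\infty$, uniformly on the part of $C$ with index $q$. The latter vector has norm at most $3\varepsilon/4$. We can therefore take each $\lambda_q$ so large that:

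- **(G1)** $|d'|\le\varepsilon$ on $C$;
- **(G2)** $Y_q+(\varepsilon/\lambda_q)\mathbb B\subset\mathcal T$ and $\mathcal X\cap\big(K_q+(\varepsilon/\lambda_q)\mathbb B\big)\subset\mathcal N$.

Old records may be false because the initial state is arbitrary, so the selection rule gives priority to recent ones. For $1\le i\le J-1$, let
$$e_i(\vartheta,Z)=\max_{j\le i}|(a^j)^\top\vartheta-b^j|,$$
and define
$$\Sigma(Z)=\Big\{\vartheta\in\Omega:\ \text{for every }i,\ \ e_i(\vartheta,Z)\le\bar\eta\ \text{ or }\ \min_{\Omega}e_i(\cdot,Z)\ge\bar\eta\Big\}.\tag{8}$$

The set $G_c(x,x_c)$ consists of all outcomes of the following steps.

1. Choose a unit vector $v$ with $v^\top r=|r|$, and form $a=w^\top v$ and $b=a^\top\hat\theta+|r|$.
2. Obtain $Z^+$ by placing $(a,b)$ at the front of $Z$ and deleting the last record.
3. Choose $\hat\theta^+\in\Sigma(Z^+)$.
4. Choose $q^+$ with $x\in X_{q^+}$ and $|\hat\theta^+-\theta_{q^+}|\le\varepsilon/8$.
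5. Set $z^+=x$, $\xi^+=\xi_{q^+}$ and $w^+=0$.

### B. Basic Properties of the Closed-Loop System

**Lemma 2.** The construction satisfies (C1)–(C3). For every $\theta\in\Omega$ and every bounded disturbance:

1. each maximal solution is complete;
2. each jump other than the first occurs with $|r|=\varepsilon/2$;
3. each maximal solution with finitely many jumps is bounded and has $x\in\mathcal N$ for all large $t$.

*Proof.* By (6) and (G2), on the part of $C$ with index $q$ the variable $z$ lies in a compact subset of $\mathcal T$. Hence $C$ is closed. The set $D$ is closed by definition, $C^\circ\subset C$, and (5) is locally Lipschitz. This gives (C1) and (C2).

The graph of $\Sigma$ is closed, because $e_i$ and its minimum over $\Omega$ are continuous. If no index satisfies $\min_\Omega e_i<\bar\eta$, then $\Sigma(Z)=\Omega$. Otherwise, take the largest such index $i$. A minimizer of $e_i$ belongs to $\Sigma(Z)$, since $e_1\le\dots\le e_i$. Thus $\Sigma(Z)$ is nonempty. Together with (L1), this shows that each step of the jump has nonempty values, a closed graph and locally bounded outcomes. Hence (C3) holds.

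A solution can jump from any point of $D$ and can flow from any point of $C^\circ$. On an interval of flow, $x$, $z$ and $\xi$ lie in a compact set, $w$ is bounded, and the other variables are constant. There is therefore no finite escape, which proves 1).

By (7) and (G1), during flows $(\zeta,\xi)$ is a solution of plan $q$ with parameter $\theta_q$ and disturbance at most $\varepsilon$. After a jump, this pair starts in $R_q$ by (L2) and remains there by (L3). Moreover, $|\hat\theta-\theta_q|\le\varepsilon/8$, and $r$ starts at zero. The solution can thus return to $D$ only through $|r|=\varepsilon/2$, which proves 2).

If there are finitely many jumps, the solution is bounded and its last interval of flow is unbounded. On that interval, eventually $\zeta\in K_q$ by (L3). Then $x\in\mathcal N$ by (6) and (G2). ∎

### C. Bound on the Number of Jumps

Every record created after the first jump is accurate and refutes the estimate that produced it.

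**Lemma 3.** Let $|d|\le\eta$. At a jump other than the first, let $\hat\theta$ be the estimate before the jump and $(a,b)$ the new record. Then
$$|a|\le1,\qquad |a^\top\theta-b|\le\eta,\qquad a^\top(\theta-\hat\theta)\ge\varepsilon/4 .$$

*Proof.* On the preceding interval of flow, put $\nu=r-w(\theta-\hat\theta)$. Equations (1) and (5) give
$$\dot\nu=\lambda_q\big(\Pi(x)d-\nu\big).$$
Both $\nu$ and $w$ vanish at the start of the interval. Hence $|\nu|\le\eta$ and $\|w\|\le1$ throughout, and in particular $|a|\le1$. At the jump,
$$b-a^\top\theta=v^\top\nu,\qquad a^\top(\theta-\hat\theta)=|r|-v^\top\nu .$$
The remaining claims follow from $|r|=\varepsilon/2$ and $\eta\le\varepsilon/4$. ∎

**Lemma 4.** There are no vectors $a_1,\dots,a_J,v_1,\dots,v_J\in\Omega$ such that $a_i^\top v_i\ge\varepsilon/8$ for all $i$ and $|a_j^\top v_i|\le\bar\eta$ for all $j<i$.

*Proof.* Suppose they exist, and define the symmetric convex sets
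$$P_i=\{v\in\Omega:\ |a_j^\top v|\le\bar\eta\text{ for all }j<i\},\qquad 1\le i\le J+1.$$
Then $P_1=\Omega$, $v_i\in P_i$ and $P_{J+1}\supset\bar\eta\,\Omega$. Put $\gamma=8\bar\eta/\varepsilon\in(0,1)$. The set
$$\gamma v_i+(1-\gamma)\big(P_i\cap\{a_i^\top v>0\}\big)$$
lies in $P_i\cap\{a_i^\top v>\bar\eta\}$ and has volume $\frac12(1-\gamma)^\ell\operatorname{vol}P_i$. This set and its negative are disjoint from each other and from $P_{i+1}$. Therefore
$$\operatorname{vol}P_{i+1}\le\big(1-(1-\gamma)^\ell\big)\operatorname{vol}P_i\le\ell\gamma\operatorname{vol}P_i .$$
It follows that $\bar\eta^{\ell}\le(8\ell\bar\eta/\varepsilon)^J$, that is, $\bar\eta^{J-\ell}\ge(\varepsilon/(8\ell))^J$. This contradicts (4). ∎

**Theorem 1.** Suppose that Assumption 1 holds and that the plant has nominal margin $\varepsilon\in(0,1]$. For every integer $J>\ell$, some controller achieves
$$\Big(J,\ \big(\varepsilon/(10\ell)\big)^{J/(J-\ell)}\Big).$$

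*Proof.* By Lemma 2, it suffices to rule out a solution with $|d|\le\eta$ and $J+1$ jumps. Number these jumps $0,\dots,J$. For $1\le i\le J$, let $\hat\theta_i$ be the estimate selected at jump $i-1$, and let $(a_i,b_i)$ be the record created at jump $i$.

When $\hat\theta_i$ is selected, with $i\ge2$, the newest $i-1$ records are those of jumps $1,\dots,i-1$. By Lemma 3, the true parameter fits them within $\eta<\bar\eta$. Rule (8) then forces $\hat\theta_i$ to fit them within $\bar\eta$. Consequently,
$$|a_j^\top(\theta-\hat\theta_i)|\le2\bar\eta\qquad(1\le j<i).$$
Lemma 3 also gives $|a_i|\le1$ and $a_i^\top(\theta-\hat\theta_i)\ge\varepsilon/4$. The vectors $a_i$ and $v_i=(\theta-\hat\theta_i)/2$ contradict Lemma 4. ∎

**Remark 2.** The bound holds from every controller state. Hence, if $\theta$ is piecewise constant and changes $N$ times, the same controller jumps at most $(N+1)J$ times without being told of the changes.

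### D. Global Asymptotic Stability

**Corollary 1.** Suppose that Assumption 1 holds, $\mathcal X$ is compact and $\mathcal U$ is convex. Suppose also that, for each $\theta\in\Omega$ and $d=0$:

- a locally Lipschitz feedback $k_\theta:\mathcal X\to\mathcal U$ makes a compact set $\mathcal A_\theta\subset\mathcal N$ locally asymptotically stable;
- every state can be steered into the basin of attraction of $\mathcal A_\theta$ by a bounded measurable input.

Then some controller achieves $(\ell+1,\eta)$ for some $\eta>0$.

If, in addition, $k_\theta=k$ and $\mathcal A_\theta=\mathcal A$ do not depend on $\theta$, and the local asymptotic stability is uniform in $\theta$, then the controller can be chosen so that, for $d=0$, the set $\mathcal A\times\mathcal X_c$ is stable and attracts every maximal solution.

*Proof.* Fix $(x_0,\theta)$. Since the basin is open and $\mathcal U$ is convex, mollification gives a Lipschitz input $\bar u:\mathbb R\to\mathcal U$ that reaches the basin at some time $T_0$. Use the clock $\dot\xi=\min\{1,T_0+2-\xi\}$ with $\xi_0=0$. Apply $\bar u(\xi)$ for $\xi\le T_0$. Then pass to $k_\theta(x)$ by convex interpolation, over an interval of length less than one that is short enough for the state to remain in the basin.

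Asymptotic stability is robust in the following sense [17, Ch. 7]. Under sufficiently small disturbances, solutions from a compact subset of the basin enter a prescribed neighborhood of the attractor in uniform time and stay there. Together with (P1), this shows that we have a plan with some margin $\varepsilon_0>0$.

The same plan has margin $\varepsilon_0/2$ for all initial states near $x_0$ and all parameters within $\varepsilon_0/2$ of $\theta$. Compactness of $\mathcal X\times\Omega$ gives a nominal margin, and Theorem 1 applies with $J=\ell+1$.

For the second claim, take a compact neighborhood $N_1$ of $\mathcal A$ contained in every basin. Let $c:\mathcal X\to[0,1]$ be Lipschitz, zero outside $N_1$, and equal to one on an open neighborhood $N_0$ of $\mathcal A$. Shrink $\mathcal N$ to an open neighborhood of $\mathcal A$ from which all solutions under $k$ remain in $N_0$. Substitute
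$$u=c(x)k(x)+(1-c(x))u'.$$
The plant with input $u'$ satisfies the same hypotheses: the choice $u'=k(x)$ gives the original local loop, and steering is needed only until $N_1$ is reached. Apply the first claim to this plant. In $N_0$ the actual input is $k(x)$, whatever the controller state, so stability and attractivity follow. ∎

## V. Optimality of the Trade-off

We now make the boat example precise. The plant has a sequence of barriers, and the regressor is chosen so that each barrier can force another jump.

### A. A Planar Plant

Fix $\varepsilon\in(0,1/64]$, and set
$$h=16\varepsilon\le\tfrac14,\qquad \Lambda=6+2\ln(4/\varepsilon)>17 .$$
The state is $x=(s,y)\in\mathbb R^2$, and there is a barrier just before each line $s=i\Lambda$, for integers $i\le0$. For a closed interval $I$, define
$$\psi_I(s)=\max\Big\{0,\ 1-\operatorname{dist}\Big(s,\bigcup_{i\le0}(i\Lambda+I)\Big)\Big\},$$
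and put $\alpha=\psi_{[-7,-1]}$, $\beta=\psi_{\{-3\}}$ and $\sigma=\psi_{[-4,0]}$.

The *channels* are the disjoint intervals $[mh-h/4,\,mh+h/4]$, $m\in\mathbb Z$. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, with $\chi(y)=0$ when $\operatorname{dist}(y,h\mathbb Z)\le h/8$ and $\chi(y)=1$ when $\operatorname{dist}(y,h\mathbb Z)\ge h/4$.

For a bounded sequence $(c_i)_{i\le0}$, write $c(s)$ for the continuous function that equals $c_i$ on $[(i-1)\Lambda+1,\,i\Lambda]$, vanishes on $[1,\infty)$, and is affine on the remaining intervals. Given vectors $a_i\in\Omega$, consider
$$\begin{aligned}
\dot s&=\min\{1,2-s\}-2\beta(s)\chi(y)-\alpha(s)u_1+d_1,\\
\dot y&=-y-4\sigma(s)\sin(2\pi y/h)+u_2+a(s)^\top\theta+d_2,
\end{aligned}\tag{9}$$
with $\mathcal U=[0,2]\times[-h,h]$. The target $\mathcal N$ is the open unit disc centered at $(2,0)$. Assumption 1 holds.

The term with $\beta$ blocks passage outside the channels, and the term with $\sigma$ keeps the state in its channel. The input $u_1$ allows the vehicle to wait or retreat before a barrier, but not after crossing the line $s=i\Lambda$.

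**Lemma 5.** For every choice of the vectors $a_i\in\Omega$, the plant (9) has nominal margin $\varepsilon$.

*Proof.* Fix $\theta$ and an initial state $(s_0,y_0)$. Let $\bar y_i\in h\mathbb Z$ be nearest to $a_i^\top\theta$, and apply $u_2=\bar y(s)-a(s)^\top\theta$. Then $|u_2|\le h/2$ and
$$\dot y=-(y-\bar y(s))-4\sigma(s)\sin(2\pi y/h)+d_2 .$$
In particular, $y$ is uniformly bounded from bounded sets of initial states. Call a state *aligned at $i$* if $s\in[i\Lambda-7,\,i\Lambda-5]$ and $|y-\bar y_i|\le2\varepsilon$.

*From an aligned state.* Use $u_1=0$. Until $s=i\Lambda$, the strip $|y-\bar y_i|\le2\varepsilon=h/8$ is invariant, and $\chi=0$ in it. So the barrier is crossed with $|\dot s-1|\le\varepsilon$.

Afterwards $|y|\le2$, because $\dot y$ points toward zero at lattice points $y\in h\mathbb Z$ with $1+h<|y|\le2$. If $i<0$, the state next crosses $[i\Lambda+1,\,(i+1)\Lambda-5]$, where $\sigma=\beta=0$. This takes at least $(\Lambda-6)/2$ time units, at the end of which
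$$|y-\bar y_{i+1}|\le4e^{-(\Lambda-6)/2}+\varepsilon=2\varepsilon .$$
The state is then aligned at $i+1$.

After the last barrier, it enters the invariant half-plane $s\ge1$, where $\dot x=(2,0)-x+d$. It settles within $2\varepsilon$ of $(2,0)$ in uniformly bounded time.

*From an arbitrary state.* If $s_0\ge-1$, then $u_1=0$ takes all nearby states to that half-plane. Otherwise, choose $i\le0$ with $(i-1)\Lambda-1\le s_0<i\Lambda-1$, and apply
$$u_1=2\operatorname{sat}(s-i\Lambda+7)\operatorname{sat}(\xi),\qquad \dot\xi=-(\xi+1).$$
While $\xi\ge1$, we have $\dot s\ge1-\varepsilon$ on $((i-1)\Lambda-2,\,i\Lambda-7]$ and $\dot s\le-1+\varepsilon$ on $[i\Lambda-6,\,i\Lambda-1]$. Thus $s$ enters $[i\Lambda-7,\,i\Lambda-6]$ and stays there, and then $y$ comes within $2\varepsilon$ of $\bar y_i$.

Choose $\xi_0$ so large that this happens before $\xi=1$, for all nearby initial states and all $|d|\le\varepsilon$. The clock takes time $\ln2$ to pass from $1$ to $0$. Meanwhile $s$ stays at least $i\Lambda-7$ and increases by less than one. The state is therefore aligned at $i$ when $u_1$ vanishes permanently. ∎

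The disturbance will be used to replace $a(s)^\top\theta$ by a function $b(s)$ of our choice. The next lemma holds for every input.

**Lemma 6.** Consider (9) with $d_1=0$ and $a(s)^\top\theta+d_2=b(s)$, where $|b_i|\le1$. Let the input be measurable with values in $\mathcal U$, and let $|y(0)|\le1$. For each $i\le0$:

1. $\dot s=1$ when $s\in[(i-1)\Lambda,\,i\Lambda-8]$ or $s=i\Lambda$;
2. $y$ cannot leave a channel while $s\in[i\Lambda-4,\,i\Lambda]$;
3. a trajectory that goes from $s=i\Lambda-3$ to $s=i\Lambda$ arrives in a channel;
4. a trajectory that goes from $s=(i-1)\Lambda$ to $s=i\Lambda$ arrives with $|y-b_i|\le3h$.

*Proof.* Claim 1) holds because $\alpha=\beta=0$ at those points.

As in Lemma 5, the lattice points with $1+h<|y|\le2$ keep $|y|\le2$. Hence $|-y+b(s)+u_2|<4$. Where $\sigma=1$, the sine term has magnitude $4$ at both edges of each channel and points inward. This proves 2).

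For 3), consider the last time before arrival at which $s=i\Lambda-3$. If $\chi(y)=1$ at that time, then $\dot s<0$ nearby, which is impossible. So $y$ is in a channel at that time, and it remains there by 2).

For 4), note that $\dot s\le1$. The trajectory spends at least $\Lambda-6$ time units between $s=(i-1)\Lambda+1$ and its first visit to $s=i\Lambda-5$. During this time $\dot y=-(y-b_i)+u_2$, so at the end
$$|y-b_i|\le h+3e^{-(\Lambda-6)}\le2h .$$
From then until arrival, $b(s)=b_i$ by 1). There is a point of $h\mathbb Z$ in each of $(b_i+2h,\,b_i+3h]$ and $[b_i-3h,\,b_i-2h)$. At these points the sine vanishes and $\dot y$ points strictly toward $b_i$. Thus $y$ stays between them. ∎

### B. Choice of the Regressor

We need each value $b_i$ to remain adjustable over an interval after $b_1,\dots,b_{i-1}$ have been fixed. At the same time, one parameter must explain all the values up to a small disturbance. The following lemma does this at the rate permitted by Lemma 4.

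**Lemma 7.** There is a constant $B\ge2$, depending only on $\ell$, with the following property. Let $0<\omega<1/B$ and $J\ge\ell$, and put
$$\eta_\ell=0,\qquad \eta_J=(B\omega)^{J/(J-\ell)}\quad(J>\ell).$$
There are vectors $a_1,\dots,a_J\in\Omega$ and a lower triangular $J\times J$ matrix $L$, with every diagonal entry equal to $\omega$, such that for each $\mu\in[0,1]^J$ the vector $b=L\mu$ satisfies
$$|b|_\infty\le1,\qquad \min_{\theta\in\Omega}\max_i|b_i-a_i^\top\theta|\le\eta_J .$$

*Proof.* Fix $2\ell-1$ vectors in $\mathbb R^\ell$, any $\ell$ of which form a basis. Let $B_0\ge1$ bound the absolute values of the coordinates of each of them in each of these bases. Set $B=2\ell^{3/2}B_0$.

If $J=\ell$, take $L=\omega I$, let the $a_i$ be the standard basis, and use $\theta=b$.

Let $J>\ell$, and put $\tau=(B\omega)^{1/(J-\ell)}<1$. Then $\eta_J=\tau^J=B\omega\tau^\ell$. If $\tau^\ell>1/2$, we have $\eta_J\ge\omega$, and $L=\omega I$ with $a_i=0$ suffices. Assume therefore that $\tau^\ell\le1/2$, which implies $1-\tau\ge1/(2\ell)$.

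Write $J=m\ell+m'$ with $0\le m'<\ell$. Form a list $v_1,\dots,v_J$ by repeating the first $\ell$ fixed vectors $m$ times and appending $m'$ distinct vectors from the rest. With indices taken modulo $J$, any $\ell$ consecutive terms are distinct and hence form a basis. Define $c_i\in\mathbb R^\ell$ by
$$c_i^\top v_i=1,\qquad c_i^\top v_{i+1}=\dots=c_i^\top v_{i+\ell-1}=0,$$
and set
$$M_{ij}=B^{-1}\tau^{J-\ell+j-i}\,c_i^\top v_j,\qquad 1\le i,j\le J .$$
The matrix $M$ is obtained from $(c_i^\top v_j)$ by scaling rows and columns, so its rank is at most $\ell$. Its diagonal entries equal $\omega$, and $|c_i^\top v_j|\le B_0$.

If $j>i$ and $M_{ij}\ne0$, then $j-i\ge\ell$, so the exponent of $\tau$ is at least $J$. If $j<i$ and $M_{ij}\ne0$, then $J+j-i\ge\ell$, so the exponent is nonnegative. The exponents within a row are distinct integers. Summing geometric series gives
$$\sum_j|M_{ij}|\le\frac{2\ell B_0}{B}=\frac1{\sqrt\ell},\qquad \sum_{j>i}|M_{ij}|\le\tau^J .\tag{10}$$

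Let $L$ be the lower triangular part of $M$, including the diagonal. Then $|L\mu|_\infty\le1$. Apply (P3) to an $\ell$-dimensional subspace containing the range of $M$, and let $a_i^\top$ be the rows of $A$. They satisfy $|a_i|\le1$. By (10), the parameter $\theta=A^{-1}M\mu$ belongs to $\Omega$, and
$$|a_i^\top\theta-b_i|=\Big|\sum_{j>i}M_{ij}\mu_j\Big|\le\tau^J=\eta_J .\qquad∎$$

### C. Forcing the Jumps

**Theorem 2.** For each $\ell\ge1$ there is a constant $C_\ell$ with the following property. For every $\varepsilon\in(0,1/C_\ell)$ there is a control-affine plant on $\mathbb R^2$, with two bounded inputs and $\ell$ parameters, that satisfies Assumption 1, has nominal margin $\varepsilon$, and for which:

1. no controller achieves $(\ell,0)$;
2. for every $J>\ell$, no controller achieves $\big(J,(C_\ell\varepsilon)^{J/(J-\ell)}\big)$.

*Proof.* Set $C_\ell=112B$ and $\omega=7h=112\varepsilon$, so that $B\omega=C_\ell\varepsilon<1$ and $\varepsilon<1/64$. Choose the sequence $(a_i)_{i\le0}$ in (9) so that, for every $J\ge\ell$, it contains a block consisting of a zero vector followed by the $J$ vectors of Lemma 7. The plant has nominal margin $\varepsilon$ by Lemma 5.

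Fix $J\ge\ell$ and suppose that a controller achieves $(J,\eta_J)$. Shift $s$ and the indices so that the corresponding block is $a_0=0,a_1,\dots,a_J$. The target lies beyond the line $s=J\Lambda$. Every maximal solution with $|d|\le\eta_J$ must therefore reach each line $s=i\Lambda$, $i\le J$, that lies ahead of it.

We use the following consequence of (C2), (P1) and Lemma 6(1). Consider a family of solutions whose initial conditions, or values $b_i$, vary continuously. If all of them reach $s=i\Lambda$ without jumping, then their arrival value of $y$ varies continuously. Indeed, they solve a locally Lipschitz differential equation, and they cross this line once and transversally.

We construct, for $i=0,\dots,J$, a solution segment $\varphi_i$ that ends on $s=i\Lambda$ and has at least $i+1$ jumps.

*The first jump.* Take $d=0$ and $b_0=0$, and fix an initial controller state. Let the initial plant state range over the connected set
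$$\Gamma=\big(\{-3\}\times[0,h]\big)\cup\big([-3,0]\times\{0,h\}\big).$$
Until it reaches $s=0$, such a solution stays in $s\ge-8$, where $a(s)=0$. Its evolution is thus independent of $\theta$. It arrives in a channel: by Lemma 6(3) if it visits $s=-3$, and by Lemma 6(2) otherwise.

If none of these solutions jumped before arrival, the arrival value of $y$ would be a continuous map from $\Gamma$ into the union of the channels. This map would equal $0$ at $(0,0)$ and $h$ at $(0,h)$, contradicting connectedness. This gives $\varphi_0$.

*The remaining jumps.* For $\mu\in[0,1]^J$, let $b=L\mu$, choose $\theta\in\Omega$ as in Lemma 7, and use the disturbance
$$d_1=0,\qquad d_2=b(s)-a(s)^\top\theta .\tag{11}$$
Its size is at most $\eta_J$ on $-8\le s\le J\Lambda$. Under (11), the closed loop in the region $-8\le s\le i\Lambda$ depends only on $b_1,\dots,b_i$. Since $L$ is lower triangular, it depends only on $\mu_1,\dots,\mu_i$. A segment in this region therefore remains a solution when later components of $\mu$ are changed, with $\theta$ and $d$ recomputed accordingly.

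Suppose that $\mu_1,\dots,\mu_{i-1}$ and $\varphi_{i-1}$ have been chosen. Let $\mu_i$ range over $[0,1]$, and set the later components to zero. By Lemma 6(1), from the end of $\varphi_{i-1}$ until arrival at $s=i\Lambda$, the signal (11) is a prescribed function of time. It is affine for one time unit and constant afterwards. Extend $\varphi_{i-1}$ to a maximal solution under this signal. The extension must reach $s=i\Lambda$.

Assume that, for every $\mu_i$, the extension arrives without a further jump. Its arrival value $Y(\mu_i)$ of $y$ is then continuous and lies in a channel by Lemma 6(3). It lies in the same channel for all $\mu_i$, so
$$|Y(1)-Y(0)|\le h/2 .$$
However, $b_i$ increases by $\omega=7h$ as $\mu_i$ goes from $0$ to $1$. Lemma 6(4) gives
$$Y(1)-Y(0)\ge7h-6h=h,$$
a contradiction. Hence some $\mu_i$ produces a further jump. Fix this value, and let $\varphi_i$ be the solution truncated at its arrival on $s=i\Lambda$.

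The final segment $\varphi_J$ is a solution for one constant $\theta\in\Omega$ and one disturbance with $|d|\le\eta_J$. It has at least $J+1$ jumps, contrary to the assumption. ∎

**Remark 3.** In (9) the uncertainty is matched, since it enters with $u_2$. The cancellation used in [1] is unavailable only because that input is bounded. The other essential feature is that the lines $s=i\Lambda$ cannot be recrossed, so each choice must be completed before the next piece of information appears.

The two theorems can be restated as bounds on the number of jumps. Let $J^*(\varepsilon,\eta)$ be the least $J$ such that every plant satisfying Assumption 1, with $\ell$ parameters and nominal margin $\varepsilon$, admits a controller achieving $(J,\eta)$.

**Corollary 2.** Let $0<\varepsilon<1/C_\ell$. Then $J^*(\varepsilon,0)=\ell+1$, and for $0<\eta<\varepsilon/(10\ell)$,
$$\frac{\ell\ln(1/\eta)}{\ln(C_\ell\varepsilon/\eta)}<J^*(\varepsilon,\eta)\le\left\lceil\frac{\ell\ln(1/\eta)}{\ln\big(\varepsilon/(10\ell\eta)\big)}\right\rceil .$$
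In particular, if $\gamma>1$ and $\ell\gamma/(\gamma-1)$ is not an integer, then
$$J^*(\varepsilon,\varepsilon^\gamma)=\left\lceil\frac{\ell\gamma}{\gamma-1}\right\rceil$$
for all sufficiently small $\varepsilon$.

*Proof.* The first claim follows from Theorem 1 with $J=\ell+1$ and Theorem 2(1). For $0<\eta<c<1$ and $J>\ell$, the inequality $\eta\le c^{J/(J-\ell)}$ is equivalent to $J\ln(c/\eta)\ge\ell\ln(1/\eta)$, and the same holds with strict inequalities. Use $c=\varepsilon/(10\ell)$ with Theorem 1 and $c=C_\ell\varepsilon$ with Theorem 2. For $\eta=\varepsilon^\gamma$, both quotients tend to $\ell\gamma/(\gamma-1)$ as $\varepsilon\to0$. ∎

The quotient has a simple reading. Its numerator is the information needed to locate $\ell$ parameters to the accuracy of the disturbance. Its denominator is the information gained at one forced decision, where an uncertainty of order $\varepsilon$ is reduced to order $\eta$.

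## VI. Conclusion

For affinely parameterized plants with a bounded regressor and nominal margin $\varepsilon$, continuous adaptation cannot replace jumps. In the worst case, one jump is needed for the initial condition and one for each unknown parameter. With $J>\ell$ jumps, the best guaranteed disturbance margin has order $\varepsilon^{J/(J-\ell)}$, and it is attained by a well-posed controller without matching or excitation assumptions.

The lower bound is a worst-case statement, and particular plants may need fewer jumps. It covers single-valued locally Lipschitz flows, not the set-valued flows also permitted in [1]. The exponents are exact, but the optimal dependence of the constants on $\ell$ remains open.

## References

[1] P. Casau, R. G. Sanfelice and C. Silvestre, "Robust synergistic hybrid feedback (extended version)," arXiv:2301.00158, 2023.

[2] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, 2000.

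[3] C. G. Mayhew, R. G. Sanfelice and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[4] C. Prieur, R. Goebel and A. R. Teel, "Hybrid feedback control and robust stabilization of nonlinear systems," *IEEE Trans. Automatic Control*, vol. 52, 2007.

[5] R. G. Sanfelice, M. J. Messina, S. E. Tuna and A. R. Teel, "Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points," *Proc. American Control Conference*, 2006.

[6] L. Lamport, "Buridan's principle," *Foundations of Physics*, vol. 42, 2012.

[7] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Automatic Control*, vol. 31, 1986.

[8] J. P. Hespanha, D. Liberzon and A. S. Morse, "Hysteresis-based switching algorithms for supervisory control of uncertain systems," *Automatica*, vol. 39, 2003.

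[9] A. Shakouri, M. Heidema and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

[10] V. A. Bondarko and V. A. Yakubovich, "The method of recursive aim inequalities in adaptive control theory," *Int. J. Adaptive Control and Signal Processing*, vol. 6, 1992.

[11] P. V. Zhivoglyadov, R. H. Middleton and M. Fu, "Localization based switching adaptive control for time-varying discrete-time systems," *IEEE Trans. Automatic Control*, vol. 45, 2000.

[12] D. Ho, H. M. Le, J. C. Doyle and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," arXiv:2103.11055, 2021.

[13] I. Karafyllis and M. Krstic, "Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification, Part I: Design," arXiv:1609.03016, 2016.

[14] I. Karafyllis, M. Kontorinaki and M. Krstic, "Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters," arXiv:1811.10833, 2018.

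[15] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *Advances in Neural Information Processing Systems*, 2013.

[16] Y. Ruan, J. Yang and Y. Zhou, "Linear bandits with limited adaptivity and learning distributional optimal design," *Proc. ACM Symposium on Theory of Computing*, 2021.

[17] R. Goebel, R. G. Sanfelice and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[18] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on his 60th Birthday*. Interscience, 1948.
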